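# Population Size $n+\Theta(n/\log n)$ Is Necessary and Sufficient for the NSGA-II with One-Bit Mutation and Reversed Sorting on LeadingOnesTrailingZeroes

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for the NSGA-II to cover a Pareto front require a population two or four times as large as the front. We study how far this can be lowered on the LeadingOnesTrailingZeroes benchmark, whose front has $n+1$ points. We regard the mutation-only NSGA-II with population size $n+1+s$, $0\le s\le n+1$, and four standard parent selection schemes.

With one-bit mutation and $s=o(n)$, covering the front takes $\exp(\Omega(\min\{\sqrt n,n/s\}))$ iterations, however ties are broken in the two sortings that define the crowding distance. When these sortings are the reverse of each other, the resulting threshold is exact: the expected runtime is polynomial if and only if $s=\Omega(n/\log n)$. In this setting, the classic guarantee of $O(n^2)$ iterations holds above $s=n/(\kappa\ln n)$ and fails below it, up to factors $1\pm\varepsilon$ in $s$. Here $\kappa=2$ for fair or uniform selection and $\kappa=4$ for binary tournaments. With bit-wise mutation and the same sorting, the runtime is exponential for all $s\le(1-\varepsilon)n$.

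## 1 Introduction

An evolutionary algorithm can store a Pareto front only if its population has one slot for each point of the front. For the NSGA-II [DPAM02], the most widely used multi-objective evolutionary algorithm, this is not enough, because its survival selection can discard all copies of a Pareto optimum at once. It is therefore natural to ask how many spare slots it needs.

The first rigorous answers are due to Zheng and Doerr [ZD23], extending work with Liu [ZLD22]. They combined four parent selection schemes with one-bit or standard bit-wise mutation. For population size $N\ge4(n+1)$, all eight variants cover the front of LeadingOnesTrailingZeroes (LOTZ) in $O(n^2)$ expected iterations. For $N=n+1$, they proved an exponential lower bound for one variant on the OneMinMax benchmark. In their experiments on LOTZ, which use bit-wise mutation, $N=2(n+1)$ worked and $N=1.5(n+1)$ did not. From experiments on OneMinMax, they also suspected that bit-wise mutation suffers from producing copies of the parent.

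Bian and Qian [BQ22] showed that no point of the front is lost for $N\ge2(n+1)$ if individuals with equal objective values keep or reverse their order between the two sortings. Smaller populations were handled by changing the algorithm, for example the removal procedure [ZD22a] or the crowding distance. The latter change makes $N=n+1$ sufficient for LOTZ [ZGD24]. Lower bounds are known for efficient population sizes on other benchmarks [DQ23], for more than two objectives [ZD22b, DKK24], and for LOTZ under strong noise [DOSS23]. For the original survival selection on noise-free bi-objective LOTZ, we know of no upper or lower bound on the time to cover the front when $n+1\le N<2(n+1)$.

**Our Contributions.** We analyze the eight variants of [ZD23] on LOTZ with $N=n+1+s$ and $0\le s\le n+1$. We call the two options of [BQ22] *stable* and *reversed* sorting. Let $\kappa=2$ for fair and uniform selection and $\kappa=4$ for the two tournament schemes.

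- With one-bit mutation, any sorting rule and $s=o(n)$, the runtime is $\exp(\Omega(\min\{\sqrt n,n/s\}))$ with high probability (Theorem 11).
- With one-bit mutation, reversed sorting and $s\ge n^{0.7}$, the expected runtime is $O(n^2+n\,e^{(1+\delta)n/(\kappa s)})$ iterations for every constant $\delta>0$ (Theorem 9). For $n^{0.7}\le s\le n/\ln n$, the runtime is at least $n\,e^{(1-\delta)n/(\kappa s)}$ with high probability (Theorem 12). With stable sorting, $s\ge0.4n$ suffices for $O(n^2)$ expected iterations (Theorem 9).
- With bit-wise mutation, the runtime is exponential for $s\le(1-\varepsilon)n$ under stable or reversed sorting. Under any sorting rule, it is exponential when $s/n$ is below a small constant (Theorem 14).

Hence the factor $4$ in [ZD23] can be lowered to $1+O(1/\log n)$ for one-bit mutation with reversed sorting, and to $1+o(1/\log n)$ for no variant and no sorting rule. The variants, which share one guarantee in [ZD23], also behave very differently. For $N\approx1.5n$ and either sorting rule of [BQ22], one-bit mutation needs $O(n^2)$ iterations and bit-wise mutation needs exponentially many.

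The exponent $n/(\kappa s)$ has a simple explanation. One-bit mutation turns an optimum into an optimum with probability about $2/n$, so about two offspring per iteration matter. The spare slots hold second copies of about $s$ optima, and selection removes random members of these $2s$ individuals. It removes both copies of an optimum with probability about $1/s$. A missing optimum is found again with probability about $\kappa/n$. The number of missing optima thus resembles an infinite-server queue with mean $n/(\kappa s)$.

Losses through random removal among duplicated values were identified in [ZD23, Lemma 11]. We take from [ZD22a] the idea of bounding the sum of all crowding distances. That copies of known optima outpace new optima was used for many-objective LOTZ in [DKK24].

Section 2 fixes the setting. Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bounds for one-bit and bit-wise mutation, and Section 6 concludes.

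## 2 Preliminaries

We write $[a..b]=\{a,\dots,b\}$ and $E[Z;A]=E[Z\mathbf 1_A]$. In LOTZ, one maximizes the number $f_1(x)$ of leading ones and the number $f_2(x)$ of trailing zeros of $x\in\{0,1\}^n$. Let $I(x)=[f_1(x)..n-f_2(x)]$. Then $x$ (strictly) dominates $y$ exactly when $I(x)\subsetneq I(y)$. In a set without dominated members, different objective values have different left endpoints and different right endpoints.

The Pareto optima are the strings $z_i=1^i0^{n-i}$, $i\in[0..n]$, with $I(z_i)=\{i\}$. Every string has at most two optimal Hamming neighbors. A non-optimal neighbor of $z_i$ has $i$ as an endpoint of its interval, so it is dominated by $z_i$.

A non-optimal $x$ has $I(x)=[a..c]$ with $c\ge a+2$. Flipping bit $a+1$ or bit $c$ gives a dominating string. Flipping a bit between these two preserves the objective value, and every other flip gives a dominated string.

### The NSGA-II

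We use the algorithm of [ZD23]. The initial population $P_0$ consists of $N$ independent uniform strings. Iteration $t$ selects $N$ parents from $P_t$ by one of four schemes.

- *Fair selection* takes each individual once.
- *Uniform selection* makes $N$ independent uniform choices.
- *Independent tournaments* take the winners of $N$ independent random pairs of distinct individuals.
- *Two-permutation tournaments* take the winners in two independent random perfect matchings of $P_t$. Here $N$ is even.

Tournaments are decided by rank in $P_t$, then by crowding distance in $P_t$, then by a fair coin. Each parent is mutated by flipping one random bit (*one-bit mutation*) or each bit independently with probability $1/n$ (*bit-wise mutation*).

The multiset $R_t$ consisting of $P_t$ and the offspring is split into non-dominated fronts $F_1,F_2,\dots$. Each front is sorted in ascending order by each objective. The first and last members of a list get infinite crowding distance. Every other member receives from this list the difference between the values of its two neighbors, divided by the range of the objective on the front. The best $N$ individuals by rank and then by crowding distance form $P_{t+1}$, with remaining ties broken uniformly at random.

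In particular, fix a set of individuals of equal rank and crowding distance. Given how many of them are removed, the removed subset is uniform.

The *sorting rule* orders individuals with equal objective values in the two lists. In general it may be randomized and depend on the history. It is *stable* if these individuals have the same order in both lists and *reversed* if they have opposite orders. Reversed sorting arises when a front is sorted once and the list is read backwards for the second objective.

Throughout, $N=n+1+s$ with $0\le s\le n+1$, and $n$ is large. All results hold for all four selection schemes. Estimates that start from a given population hold conditionally on any history.

### Sites and Holes

We call $i\in[0..n]$ a *site*. It is *covered* by a population that contains $z_i$, and a *hole* otherwise. A *gap* is a maximal interval of holes. A site is *inner* if it and two adjacent sites are covered. It is a *single* or a *double* if the population contains exactly one or two copies of $z_i$. A *pair* is an inner double. A site is *lost* in iteration $t$ if $R_t$ covers it and $P_{t+1}$ does not.

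Let $h(P)$ and $d(P)$ count the holes and doubles of $P$, and let $X(P)=s+h(P)-d(P)$. We write $h_t,d_t,X_t$ when $P=P_t$. The runtime is $T=\min\{t\mid h_t=0\}$ iterations, which is $N(T+1)$ fitness evaluations.

Counting individuals shows that $X_t$ is the number of non-optimal members of $P_t$ plus $m-1$ for each site with $m\ge3$ copies. We call $X_t\ge0$ the *excess*. At most $4h_t+X_t$ members of $P_t$ can fill a hole by one bit flip.

For one-bit mutation, fix for each string two bit positions that include all positions whose flip gives an optimum. An offspring is *active* if one of these two positions was flipped. The number $K$ of active offspring in an iteration has law $\mathrm{Bin}(N,2/n)$, so $E[e^{cK}]=O(1)$ for constant $c$. For $S\subseteq P_t$, let $K_S$ count the active offspring with parent in $S$. An iteration is *regular* if its active offspring are copies of $K$ different inner singles of $P_t$.

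**Lemma 1.** *Consider one-bit mutation and a constant $c\ge0$.*

*(a) For all $j\ge1$, we have $E\big[e^{cK}\binom{K_S}{j}\big]\le E[e^{cK}]\,(4e^c|S|/n)^j/j!$.*

*(b) We have $E[e^{cK};\text{not regular}]=O((s+h_t+1)/n)$.*

*(c) There is a constant $\varepsilon_0>0$ with the following property. Let $s,h_t\le\varepsilon_0n$. If a random variable $D$ satisfies $D\le9K$ always and $D\le-K$ in a regular iteration, then $E[e^D]\le1/2$.*

*Proof.* (a) The number $M$ of selections from $S$ is either at most $2|S|$ or binomial with mean at most $2|S|$. Thus $E\binom Mj\le(2|S|)^j/j!$. Given the parents, the expectation in question is at most $\binom Mj(2e^c/n)^jE[e^{cK}]$.

(b) Let $S_0$ contain the $z_i$ for which $i-2,\dots,i+2$ are all singles. At most $s+2h_t$ sites are not singles, so $S=P_t\setminus S_0$ has size $O(s+h_t+1)$. An irregular iteration has $K_S\ge1$, or it has $K_{S'}\ge2$ for one of the $n+1$ sets $S'=S_0\cap\{z_{i-1},z_{i+1}\}$. Now apply (a).

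(c) By (b), $E[e^D]\le E[e^{-K}]+O(\varepsilon_0)$. Moreover, $E[e^{-K}]\le e^{-2(1-1/e)}<0.3$. ∎

Now consider a first front with at least two objective values. Let $r_1,r_2$ be the ranges of the objectives on it, and put $\Delta=1/r_1+1/r_2$.

**Lemma 2.** *(a) At most four individuals per value have positive crowding distance. If a value occurs at most twice, its individuals have crowding distance at least $\Delta$. The crowding distances of the copies of an inner site sum to $2\Delta$.*

*(b) Under stable or reversed sorting, a value that occurs at least twice has exactly two individuals with positive crowding distance, and both distances are at least $\Delta$.*

*Proof.* As in [ZD23, Lemma 1], list $i$ contributes only to the first and the last individual of each value. Each of these two roles is worth at least $1/r_i$, and exactly $1/r_i$ at an inner site. In (b), the same two individuals take these roles in both lists. ∎

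An iteration is *critical* if $F_1$ has at least two values and a member of $F_1$ with crowding distance at least $\Delta$ is removed. After a critical iteration, all survivors lie in $F_1$ and have crowding distance at least $\Delta$. In a non-critical iteration, all singles and doubles of $R_t$ survive intact.

## 3 Runtime of the NSGA-II with One-Bit Mutation

We first show that the population settles on the Pareto front, and then estimate how often all holes are closed at the same time. In this section we use one-bit mutation and assume the following.

> **(A)** The sorting is reversed and $s\ge n^{0.7}$, or it is stable and $s\ge0.4n$.

Put $L=\lceil\ln^2n\rceil$ and $w=nL^2$. The notation $\tilde O$ hides powers of $\ln n$, and "w.o.p." means with probability $1-n^{-\omega(1)}$.

The sites $0$ and $n$ are covered after $O(n^2)$ expected iterations and then stay covered, as in the proof of [ZD23, Theorem 9]. Indeed, for each objective, some rank-one individual with maximal value has infinite crowding distance. Such an individual always survives, is selected with constant probability, and is improved by a particular bit flip.

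Once $0$ and $n$ are covered, we call $n$ times the crowding distance of a rank-one individual its *weight*. The *pool* is the set of individuals of weight $2$ in $F_1$. We denote its size by $p$ and the number of its removed members by $k$. An inner site of $R_t$ with at least two copies is *exposed*.

**Lemma 3.** *Assume (A), and let $P_t$ cover $0$ and $n$.*

*(a) Only exposed sites can be lost. Given $R_t$ and its sortings, $j$ given sites are all lost with probability at most $(k/p)^{2j}$.*

*(b) If $k>0$ and $F_1$ has $v$ non-optimal values, then $p-k\ge s/7-2v$. If $k>0$ and $N>1.5n$, then $k/p\le0.95$.*

*(c) There is a constant $c_0>0$ with the following property. For each hole adjacent to a covered site, with probability at least $c_0/n$ we have $K=1$ and the active offspring fills this hole. This offspring survives.*

*Proof.* The finite weights are integers with sum at most $4n$. Hence at most $4n/a+4$ individuals have weight at least $a$.

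Call the $L_1$-distance between consecutive values of the front a *step*. A step from an optimum has length $2$ if it leads to the adjacent site, and length at least $4$ otherwise. Consider a non-extremal value with steps $\sigma,\sigma'$. If it occurs once, it has weight $\sigma+\sigma'$. Otherwise its two positive weights sum to $\sigma+\sigma'$, and under reversed sorting they equal $\sigma$ and $\sigma'$.

Call an individual *heavy* if its weight is at least $4$ (reversed sorting) or at least $3$ (stable sorting). Every single and every non-inner covered site has a heavy copy. By (A), at most $N-s/7$ individuals are heavy, so all of them survive. An exposed site has two copies in the pool and is lost exactly when both are removed. This proves (a).

If $k>0$, all survivors have weight at least $2$, and at least $s/7$ of them are not heavy. A non-heavy individual of weight $3$ exists only under reversed sorting, and there it is non-optimal. So there are at most $2v$ of these. If $N>1.5n$, then at least $N-4n/3-4\ge n/7$ survivors have weight $2$, while $p\le2n+2$. This proves (b).

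For (c), the covered neighbor has a heavy copy in $P_t$. At most $4n/5+4$ (reversed) or $n+4$ (stable) individuals are strictly better, which is at most $0.9N$ in both cases. So this copy is selected $\Omega(1)$ times in expectation. Each selection causes the desired event with probability $\frac1n(1-\frac2n)^{N-1}$, and these events are disjoint. The offspring is a single and hence heavy. ∎

By (a), a lost site is never adjacent to a hole of $R_t$. So each gap of $P_{t+1}$ either is a gap of $R_t$, and thus lies in a gap of $P_t$, or is a *new* gap consisting of lost sites. In particular, gaps never grow.

Non-optimal individuals are an obstacle. Their neutral offspring can force many removals, and dominated individuals can create new non-optimal individuals of rank one. We get rid of them by closing all gaps of size at least three. A population is *calm* if it consists of optima, covers $0$ and $n$, and has no gap larger than $L$. A population of optima remains one forever, since its non-optimal offspring are dominated.

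**Lemma 4.** *Assume (A). From any population, a calm one is reached in $O(n^2)$ expected iterations. If $P_t$ is calm, then w.o.p. the next $n^2$ populations are calm and each hole of $P_t$ is covered by one of $R_t,\dots,R_{t+w-1}$.*

*Proof.* For the first claim, it suffices to reach a calm population with probability $1-o(1)$ within $O(n^2)$ iterations, starting from any population that covers $0$ and $n$.

*Step 1: Large gaps disappear.* Suppose that all gaps have size at most $g$, where $g\ge L$. We claim that w.o.p. every new gap has size at most $0.9g$.

A non-optimal parent of rank one has its interval inside a gap, so at most $g$ of its bit flips lead into $F_1$. For any other parent, at most two flips do. Thus the number of offspring in $F_1$ is stochastically dominated by $\mathrm{Bin}(N,g/n)$. This number also bounds the number of removals from $F_1$. If $N\le1.5n$, it is at most $1.8g$ w.o.p., and each loss takes two removals. If $N>1.5n$, the claim follows from Lemma 3(a), (b) and a union bound over intervals.

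A gap larger than $0.9g$ has at most one part of such a size after splitting. It shrinks with probability at least $c_0/n$ per iteration. By a Chernoff bound, w.o.p. no such gap remains after $O(gn)$ iterations. Summing a geometric series, all gaps have size at most $L$ after $O(n^2)$ iterations.

For the next $n^2$ iterations, w.o.p. this remains true and at most $3L$ offspring enter $F_1$ per iteration. Below, we stop the process when either property fails. Moreover, w.o.p. every hole is covered within $w$ iterations, since its gap can shrink at most $L$ times. This also proves the second claim of the lemma.

*Step 2: Few gaps of size at least three remain.* Let $Y_t$ be the number of triples of consecutive holes in $P_t$. A *lost triple* consists of three consecutive sites lost in the same iteration. Consider a phase of $w$ iterations. At its end, $Y_t$ is w.o.p. at most the number of triples lost during the phase. By Lemma 3(a), the expected number of lost triples in an iteration is at most
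$$p\,(3L/p)^6=\tilde O(p^{-5}).\tag{1}$$
So the iterations with $p\ge n^{0.1}$ contribute $\tilde O(\sqrt n)$ in expectation.

For the other iterations, cut the phase into $\tilde O(\sqrt n)$ blocks of length at most $\sqrt n$. In a block, let $u$ be the first iteration that has $p<n^{0.1}$ and a loss. It loses at most $3L$ triples. It is critical, so $P_{u+1}$ has no dominated member and at most two members per value. Also, $P_{u+1}$ has fewer than $n^{0.1}$ pairs. Call the members of $P_{u+1}$ *old*.

Let $J_i$ and $J_i'$ count the optimal offspring with site in $[i-2..i+2]$ that are created in the rest of the block by old and by other parents, respectively. To lose the triple centered at $i$, these five sites need at least $1,2,2,2,1$ copies. If $J_i+J'_i\le1$, this forces one of $i-1,i,i+1$ to be a pair of $P_{u+1}$. Each further loss of the same triple needs six further offspring. Hence the rest of the block loses at most
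$$3n^{0.1}+\sum_i\Big(\tbinom{J_i}2+J_i'\Big)$$
triples.

Each $z_j$ has at most eight old Hamming neighbors, namely the copies of $z_{j\pm1}$ and of the at most two non-optimal values with endpoint $j$. Lemma 1(a) therefore gives $E\binom{J_i}2=O(1/n)$.

An old individual disappears only by removal from $F_1$ or after becoming dominated. When it first becomes dominated, it is dominated by an offspring in $F_1$. Old intervals have at most $L$ sites, so each offspring dominates at most $2L$ old individuals. Thus $\tilde O(\sqrt n)$ old individuals disappear during the block, and the population never contains more non-old members than this. Lemma 1(a) gives $\sum_iE[J_i']=\tilde O(1)$.

In total, the phase loses $\tilde O(n^{0.6})$ triples in expectation. With probability $1-o(1)$, it ends with $Y_t\le s/30$.

*Step 3: The optima take over.* The front $F_1$ has at most $Y_t$ non-optimal values, since their intervals start with different triples of holes. While $Y_t\le s/30$, Lemma 3(b) gives $p\ge s/14$ whenever $k>0$. By (1), with probability $1-o(1)$ no triple is lost in the next $2w$ iterations. Then w.o.p. $Y_t=0$ throughout the last $w$ of them.

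When $Y_t=0$, the front $F_1$ consists exactly of the optima in $R_t$, and $P_t$ contains at least $n/3$ optima. These beat all non-optimal individuals in tournaments. So their number never decreases, and it increases with probability $\Omega(1)$ per iteration until it equals $N$. This takes fewer than $w$ iterations w.o.p. ∎

A population is *tidy* if it consists of optima and has at most two copies of each. The next lemma does not require $0$ and $n$ to be covered.

**Lemma 5.** *Consider reversed sorting. A tidy population stays tidy. A critical iteration in which $F_1$ consists of optima produces a tidy population. A non-critical iteration loses no site. If $s,h_t\le\varepsilon_0n$, then the next $j$ iterations are all non-critical with probability at most $e^{X_t}2^{-j}$.*

*Proof.* If $P_t$ is tidy, the number of individuals in $F_1$ with crowding distance zero is at most the number of optimal offspring. So all of them are removed. The next two claims follow from Lemma 2(b).

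In a non-critical iteration, $h_{t+1}\le h_t$ and $X_{t+1}\le X(R_t)$. Lemma 1(c) with $D=X(R_t)-X_t$ gives $E[e^{X_{t+1}};\text{non-critical}]\le e^{X_t}/2$. We iterate this and use that the excess is non-negative. ∎

A hole $i$ is *lonely* if $i\pm1$ and $i\pm2$ are covered sites. The following lemma already yields the upper bound apart from the constant in the exponent.

**Lemma 6.** *Assume (A), and let $P_t$ be calm. There is an absolute constant $C$ such that the following holds.*

*(a) With probability $1-o(1)$, all holes of $P_{t+2w}$ are lonely and, if $s\le n/\sqrt{\ln n}$, this population is tidy. With probability at least $1/2$, these properties hold together with $h_{t+2w}\le Cn/s$.*

*(b) If all holes of $P_t$ are lonely, then for each $\eta\in(0,1)$, the front is covered within $w$ iterations with probability at least $\frac12\eta^{h_t}(1-\eta)^{Cn/s}$.*

*Proof.* In a population of optima, $k\le K$, and $k>0$ implies $p\ge s/7$. Lemma 3(a) gives three estimates for one iteration. A given site is lost with probability $O(s^{-2})$. The expected number of lost sites is $O(1/s)$. Some two sites at distance at most two are lost with probability $O(s^{-3})$.

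(a) By Lemma 4, w.o.p. all holes after the first $w$ iterations stem from losses since time $t$. Consider the event that two losses in the $2w$ iterations are at distance at most two, or that site $1$ or $n-1$ is lost. It has probability $O(w^2/s^3+w/s^2)=o(1)$. Outside these events, all final holes are lonely.

A gap of size one closes with probability at least $c_0/n$ per iteration. So the expected number of new gaps of size one that remain at the end is $O(n/s)$, and Markov's inequality bounds $h_{t+2w}$.

Finally, $h_{t+w}\le\sqrt n$ with probability $1-o(1)$. If $s\le n/\sqrt{\ln n}$, then $X_{t+w}=o(n)$, and Lemma 5 with $j=n$ gives tidiness.

(b) Suppose that there are $j$ lonely holes. With probability at least $c_0j/n$, an iteration fills a hole and loses nothing, since $K=1$ excludes a loss. A loss has probability at most $c_0M/n$ for an integer $M=O(n/s)$. So with probability at least $\frac j{j+M}(1-e^{-c_0L})$, the number of holes drops within $\lceil nL/j\rceil$ iterations and before any loss.

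These times sum to at most $w$. The product of the probabilities over $j\le h_t$ is at least $\frac12\binom{h_t+M}{h_t}^{-1}$. By the binomial theorem, this is at least $\frac12\eta^{h_t}(1-\eta)^M$. ∎

To obtain the exact constant, we follow a set of *marked* holes, all of them lonely. After an iteration, a hole is marked if it is lonely and was previously marked or covered. Let $\ell$ be the number of marked holes and $b$ the number of doubles adjacent to them. Primes denote the values after the iteration. We track $b$ because a neighboring double changes the rate at which a hole is filled.

Let $G$ be the event that at most one site is lost, and that any lost site has distance at least three from $0$, from $n$ and from all holes of $P_t$. If all holes are marked and $G$ occurs, then all holes are marked afterwards.

**Lemma 7.** *Consider reversed sorting and $n^{0.7}\le s\le n/\sqrt{\ln n}$. Let $P_t$ be tidy with $h_t\le\sqrt n$. Fix $\eta>0$, and put $\lambda=\sqrt{s/n}$ and $\rho=1/s+\ell/n+\lambda b/s$. Uniformly for $q\in[\eta,1]$ and $\nu=\pm\lambda$,*
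$$E\big[q^{\ell'-\ell}e^{\nu(b'-b)}\big]=1-\frac{1-q}s+\Big(\frac1q-1\Big)\frac{\kappa\ell}n-\frac{\nu b}s+o(\rho).$$
*The same holds when the expectation is restricted to $G$.*

*Proof.* Both objectives have the same range on the first front. We scale weights by this range, so $0$ and $n$ need not be covered.

The multiplicities of at most $2K$ sites change, so the random variable in the lemma is at most $e^{cK}$ for a constant $c$. We say that an event $A$ has *mass* $O(a)$ if $E[e^{cK};A]=O(a)$ for every constant $c$. The event $K>L$ has mass $n^{-\omega(1)}$, and we ignore it.

The population has $s+h_t$ doubles. A site with at least two copies in $R_t$ has one pool member for each covered adjacent site. Hence there are $(1+o(1))s$ exposed sites, and $p=(2+o(1))s$. From $F_1$, selection removes all individuals of weight zero and $k\le K$ pool members. In a regular iteration, $k=K$. By Lemma 1(b), $E[k]=2+o(1)$ and $E[k(k-1)]=4+o(1)$.

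Let $A_1$ be the event that a site is lost. Let $A_2$ and $A_3$ be the events that an optimal offspring falls on a marked hole and next to a marked hole, respectively. Their masses are $O(1/s)$, $O(\ell/n)$ and $O(\ell/n)$. The following three events have mass $o(\rho)$:

- the complement of $G$, with mass $O((h_t+1)/s^2)$;
- $A_1\cap A_2$, with mass $O(\ell/(ns))$;
- two offspring falling on marked holes, with mass $O(\ell^2/n^2)$.

In particular, the restriction to $G$ does not matter. Outside these three events, $\ell'-\ell=\mathbf 1_{A_1}-\mathbf 1_{A_2}$. Thus
$$E[q^{\ell'-\ell}]=1-(1-q)\Pr[A_1]+(1/q-1)\Pr[A_2]+o(\rho).$$

An exposed site is lost with probability $k(k-1)/(p(p-1))$. Since two losses have mass $O(s^{-2})$, we get $\Pr[A_1]=(1+o(1))/s$.

Up to $o(\rho)$, the probability of $A_2$ is $1/n$ times the expected number of selections from the $2\ell$ sites adjacent to marked holes. A single at such a site has weight $6$ in $P_t$, and only $O(h_t+1)$ individuals have weight above $4$. So it wins a tournament with probability $1-o(1)$. In every scheme, it is therefore selected $\kappa/2-o(1)$ times in expectation. The $b$ doubles change the probability by $O(b/n)=o(\lambda b/s)$. Hence $\Pr[A_2]=\kappa\ell/n+o(\rho)$.

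It remains to estimate $q^{\ell'-\ell}(e^{\nu(b'-b)}-1)$, which is $O(\lambda e^{cK})$. The event $A_1\cup A_2\cup A_3$ contributes $O(\lambda/s+\lambda\ell/n)=o(\rho)$ to its expectation.

Each of the $b$ doubles has a pool member that corresponds to its neighbor away from the marked hole. Let $J\le K$ be the number of these that are removed. Outside $A_1\cup A_2\cup A_3$, the term equals $e^{-\nu J}-1$, and inside, this expression also contributes only $o(\rho)$. Given $R_t$ and its sortings, $J$ has mean $bk/p$. Therefore $E[e^{-\nu J}-1]=-(1+o(1))\nu b/s$. ∎

We iterate this estimate with the time-dependent generating function that is standard for the infinite-server queue. From now on, $U=n/(\kappa s)$.

**Lemma 8.** *Consider reversed sorting and $n^{0.7}\le s\le n/\sqrt{\ln n}$. Fix $\eta\in(0,1/3)$, put $\tau=\lceil n\ln(1/\eta)\rceil$, and let $P_t$ be tidy. The following holds with an absolute constant $C'$.*

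*(a) For $v\le\tau$, we have $E[\eta^{h_{t+v}}]\le2e^{-\Omega(v/s)}$. Moreover, $E[\eta^{h_{t+\tau}}]\le e^{-(1-C'\eta)U}$.*

*(b) If $h_t\le Cn/s$ and all holes of $P_t$ are lonely, then $E[\eta^{h_{t+\tau}};\text{all holes of }P_{t+\tau}\text{ are lonely}]\ge e^{-(1+C'\eta)U}$.*

*Proof.* For $\mu=(1\pm\eta)\kappa/n$, let $q_j=1-(1-\eta)(1-\mu)^j$. Then $q_0=\eta$, $q_\tau\ge1-\eta$ and $q_{j+1}=q_j(1+\mu(1/q_j-1))$. For $j\le\tau$, the number $1-q_j$ is at least a positive constant. Also, $\sum_{j<\tau}(1-q_j)/s=(1+O(\eta))U$ with an absolute implicit constant.

Let $h\le\sqrt n$, and take logarithms in Lemma 7, noting that $\rho=o(1)$. With the plus sign in $\mu$, we obtain
$$E[q_j^{\ell'}e^{\lambda b'}]\le q_{j+1}^{\ell}e^{\lambda b}\,e^{-(1-\eta)(1-q_j)/s}.\tag2$$
With the minus sign, we obtain
$$E[q_j^{\ell'}e^{-\lambda b'};G]\ge q_{j+1}^{\ell}e^{-\lambda b}\,e^{-(1+\eta)(1-q_j)/s}.\tag3$$
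In both cases the main terms leave a margin of $\Omega(\rho)$, which absorbs the error term.

(a) Start with no marked holes and apply (2) for $j=v-1,\dots,0$. Since $\eta^h\le\eta^\ell e^{\lambda b}$, the runs in which $h$ never exceeds $\sqrt n$ contribute at most $\exp(-(1-\eta)\sum_{j<v}(1-q_j)/s)$.

For the other runs, note that at most $4h$ members of a tidy population can fill a hole. For $\theta\in[0,1]$, Lemma 1(a) gives
$$E[e^{-\theta h'}]\le e^{-\theta h}\exp\big((e^\theta-1)16h/n\big)\le e^{-\theta(1-32/n)h}.$$
We iterate this from the first time with $h>\sqrt n$. Since $\eta<1/e$ and $(1-32/n)^\tau=\Omega(1)$, these runs contribute $e^{-\Omega(\sqrt n)}$. This is negligible because $U\le n^{0.3}$.

(b) Mark all holes. With $j$ iterations remaining, consider
$$q_j^{\ell}\,e^{-\lambda b}\exp\Big(-(1+\eta)\sum_{i<j}\frac{1-q_i}s\Big)\cdot\mathbf 1\{G\text{ has always occurred}\},$$
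and stop this process when $h>\sqrt n$. By (3), it is a submartingale with values in $[0,1]$. Since $b\le2\ell$ and $\lambda=o(1)$, its initial value is $e^{-(1+O(\eta))U}$.

It is stopped at a nonzero value only if $\sqrt n/2$ of the $\tau$ iterations have a loss. Each loss has probability $O(1/s)$, so this event has probability $e^{-\Omega(\sqrt n)}$. In all other cases, the final value is at most $\eta^{h_{t+\tau}}$, and it is zero unless all holes are lonely. ∎

**Theorem 9.** *Consider the NSGA-II with one-bit mutation on LOTZ, with $N=n+1+s$ and any of the four selection schemes.*

*(a) With reversed sorting and $n^{0.7}\le s\le n+1$, we have, for every constant $\delta>0$,*
$$E[T]=O\big(n^2+n\,e^{(1+\delta)n/(\kappa s)}\big).$$

*(b) With stable sorting and $0.4n\le s\le n+1$, we have $E[T]=O(n^2)$.*

*Proof.* An *attempt* consists of $4w$ iterations starting from a calm population. By Lemma 4, the first attempt starts after $O(n^2)$ expected iterations. By the same lemma, each attempt together with the wait for the next calm population takes $O(w)$ expected iterations. If every attempt covers the front with probability at least $\pi$, then $E[T]=O(n^2+w/\pi)$.

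Lemma 6(a), followed by Lemma 6(b) with $\eta=1/2$, gives $\pi\ge e^{-O(n/s)}$. This proves $E[T]=O(n^2)$ for $s>n/\sqrt{\ln n}$, and in particular (b).

For smaller $s$, we insert the $\tau$ iterations of Lemma 8(b) between the two parts of Lemma 6. This gives
$$\pi\ge\tfrac14\,e^{-(1+C'\eta)U}(1-\eta)^{Cn/s}.$$
Since $L^2=e^{o(U)}$, a small enough constant $\eta$ proves (a). ∎

## 4 Lower Bounds for One-Bit Mutation

We now show that no sorting rule permits $s=o(n/\log n)$. A large excess could in principle protect the front, because removing dominated individuals or third copies is harmless. We first show that the excess is small whenever there are few holes.

**Lemma 10.** *Consider one-bit mutation, any sorting rule and $s\le\varepsilon_0n$. Uniformly in $t$ and $u\ge0$, we have $\Pr[X_t>10h_t+u]=O(e^{-u})$.*

*Proof.* Let $y(P)=X(P)-10h(P)=s-d(P)-9h(P)$ and $y_t=y(P_t)$. It suffices to show $E[e^{y_t}]=O(1)$.

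Let $h=h(R_t)\le h_{t+1}$. The front $F_1$ has at most $h$ non-optimal values and at most $2h+2$ non-inner covered sites. By Lemma 2(a), a critical iteration keeps at most four individuals for each of these and at most two for each inner site. So after a critical iteration, $X_{t+1}\le4h+3(2h+2)$ and hence $y_{t+1}\le6$.

In a non-critical iteration, $y_{t+1}\le y(R_t)$. The difference $D=y(R_t)-y_t$ is at most $9K$, and it equals $-K$ in a regular iteration. If $h_t\le\varepsilon_0n$, then Lemma 1(c) applies. Otherwise $y_t\le0$ and $E[e^D]=O(1)$. In all cases, the conditional expectation of $e^{y_{t+1}}$ is at most $e^{y_t}/2+O(1)$.

Finally, $y_0\le9Z$, where $Z\sim\mathrm{Bin}(N,(n+1)2^{-n})$ counts the optima in $P_0$. So $E[e^{y_0}]=O(1)$, and the claim follows by induction. ∎

The idea of the next proof is that about two pairs are created per iteration, so in the long run about two must be broken up. Breaking up one pair is safe, but each further removal in the same iteration risks a loss.

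**Theorem 11.** *There is a constant $\gamma>0$ such that the following holds for the NSGA-II with one-bit mutation on LOTZ, with any of the four selection schemes, any sorting rule and $0\le s\le n+1$. For all $t\ge0$,*
$$\Pr[T\le t]=O\big((t+1)\,e^{-\gamma\min\{\sqrt n,\,n/s\}}\big),$$
*where $n/0=\infty$.*

*Proof.* Let $H=\lfloor\gamma\min\{\sqrt n,n/s\}\rfloor$. The claim is trivial for $H=0$, so let $H\ge1$. Then $s\le\gamma n$ and $H(s+H)\le2\gamma n$. Let $a(P)$ count the pairs of $P$, and put
$$\lambda=\frac1{20(s+3H)},\qquad\Psi(P)=h(P)+\lambda a(P).$$
Call a time $u$ *low* if $h_u\le2H$ and $X_u\le21H$. We claim that at a low time,
$$E[e^{-\Psi(P_{u+1})};K\le H]\le e^{-\Psi(P_u)}.\tag4$$

*Survival selection.* Fix $R_u$ with $K\le H$, and fix its sortings. It has $a\le d_u+K\le s+3H$ pairs. By Lemma 2(a), all their members have crowding distance exactly $\Delta$. Suppose that $k$ of these members are removed and that $Z$ sites are lost in total. Then $P_{u+1}$ has at least $a-k-2Z$ pairs, so
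$$\Psi(P_{u+1})\ge\Psi(R_u)+Z/2-\lambda k.$$

Given $k\ge1$, draw the removed members one by one. Either the first $k-1$ contain a whole pair, or the last one completes a pair with probability at least $(k-1)/(2a)$. Hence $\Pr[Z\ge1\mid k]\ge10\lambda(k-1)$. This gives $E[e^{-Z/2}\mid k]\le e^{-\lambda(k-1)}$, which also holds for $k=0$. Thus the conditional expectation of $e^{-\Psi(P_{u+1})}$ is at most $e^{\lambda-\Psi(R_u)}$.

*Variation.* We have $a(R_u)-a(P_u)\ge-K$, and this difference equals $K$ in a regular iteration. At most $29H$ individuals can fill a hole. By Lemma 1 and $\lambda\le1/60$,
$$\begin{aligned}E[e^{\Psi(P_u)-\Psi(R_u)}]&\le E[e^{-\lambda K}]+2\lambda E[e^{2K};\text{not regular}]+E[e^{2K};\text{a hole is filled}]\\&\le1-1.9\lambda+\lambda\,O\big((s+H)/n\big)+O(H/n).\end{aligned}$$
Both error terms are $O(\gamma\lambda)$. For small $\gamma$, the total is at most $e^{-\lambda}$, which proves (4).

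By Lemma 10 and Markov's inequality for $e^K$, the following holds outside an event of probability $O((t+1)e^{-H})$. We have $h_0>2H$, and up to time $t$ we always have $K\le H$ and $X_u\le10h_u+H$. If also $T\le t$, let $u$ be the time following the last time before $T$ with more than $2H$ holes. Then $h_u>H$, and all times in $[u..T]$ are low.

Now fix $u$ with $h_u>H$. Start the process $e^{-\Psi}$ at time $u$, and set it to zero after a time that is not low or an iteration with $K>H$. By (4), it is a non-negative supermartingale, and it starts below $e^{-H}$. A population without holes has $\Psi\le\lambda s\le1$. By the maximal inequality, such a population is reached before the process is set to zero with probability at most $e^{1-H}$. A union bound over $u\le t$ completes the proof. ∎

For reversed sorting, Lemma 8 gives the exact constant.

**Theorem 12.** *Consider the NSGA-II with one-bit mutation and reversed sorting on LOTZ, with any of the four selection schemes and $n^{0.7}\le s\le n/\ln n$. For every constant $\delta>0$, with probability $1-o(1)$ we have $T\ge n\,e^{(1-\delta)n/(\kappa s)}$.*

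*Proof.* Let $t_1$ be the first time the population is tidy. We first show that $t_1<T$ with probability $1-o(1)$.

By Lemmas 4 and 6(a), $t_1\le n^{2.5}$ with probability $1-o(1)$. By Lemma 10 and the tail bound for $K$, w.o.p. we have $X_t\le10h_t+L$ and $K\le L$ up to time $n^3$. Also $h_0\ge3$ w.o.p. Let $\sigma$ be the first time with at most two holes. We may assume $\sigma\le n^{2.5}$, since otherwise $t_1<\sigma\le T$.

A jump from $h_t\ge3$ to $h_{t+1}=0$ now requires $h_t\le L$ and three active offspring from a set of $O(L)$ individuals. By Lemma 1(a), this has probability $\tilde O(n^{-3})$ per iteration. So we may assume $h_\sigma\in\{1,2\}$ and $X_\sigma\le L+20$.

By Lemma 5, with probability $1-o(1)$ one of the next $2L$ iterations is critical. No new hole arises before the first such iteration. The probability that a hole is filled up to and including it is $\tilde O(1/n)$. In that iteration, $R_t$ has at most two holes, so $F_1$ consists of optima. The next population is thus tidy, and the front has not been covered so far.

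Now condition on the history up to time $t_1<T$. In a tidy population with $h\ge1$ holes, Lemma 1(a) shows that all holes are filled with probability at most
$$\frac{(16h/n)^h}{h!}\le\Big(\frac{16e}n\Big)^h\le\frac{16e}{\eta n}\,\eta^h.$$
We bound $E[\eta^{h_{t_1+v}}]$ by Lemma 8(a), applied from time $t_1$ if $v<\tau$ and to the last $\tau$ iterations otherwise. Summing over $v<m$ gives
$$\Pr[T\le t_1+m]=O(1/n)\cdot\big(O(s)+m\,e^{-(1-C'\eta)U}\big).$$
For $m=\lceil ne^{(1-\delta)U}\rceil$ and $C'\eta<\delta$, this is $o(1)$. ∎

Theorems 9, 11 and 12 together give the threshold.

**Corollary 13.** *Consider one-bit mutation, reversed sorting and $0\le s\le n+1$. The expected runtime on LOTZ is polynomial if and only if $s=\Omega(n/\log n)$. For $s=(\theta+o(1))\,n/\ln n$ with a constant $\theta>0$,*
$$E[T]=\begin{cases}O(n^2)&\text{if }\theta>1/\kappa,\\ n^{1+1/(\kappa\theta)+o(1)}&\text{if }\theta<1/\kappa.\end{cases}$$

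For example, at $\theta=1/3$ both tournament schemes need $O(n^2)$ expected iterations, whereas fair and uniform selection need $n^{2.5+o(1)}$.

## 5 An Exponential Lower Bound for Bit-Wise Mutation

Bit-wise mutation copies a constant fraction of the parents. It therefore creates $\Theta(n)$ pairs per iteration instead of about two, and the number of losses grows accordingly.

We use the method of bounded differences [McD89] in the following form. Consider a function of $O(n)$ independent random variables and at most two independent uniform permutations of $O(n)$ elements. Suppose that changing one variable or applying one transposition changes it by $O(1)$. Then it deviates from its mean by $\Omega(n)$ with probability $e^{-\Omega(n)}$.

**Theorem 14.** *Consider the NSGA-II with bit-wise mutation on LOTZ, with any of the four selection schemes. Assume one of the following.*

*(a) The sorting rule is arbitrary and $s\le\varepsilon_1n$, for a suitable absolute constant $\varepsilon_1>0$.*

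*(b) The sorting is stable or reversed and $s\le(1-\varepsilon)n$, for any constant $\varepsilon\in(0,1)$.*

*Then with probability $1-e^{-\Omega(n)}$, each of the first $e^{\Omega(n)}$ populations misses $\Omega(n)$ points of the Pareto front.*

*Proof.* In this proof, "almost certainly" means with probability $1-e^{-\Omega(n)}$. In case (a), put $\varepsilon=1/2$.

A mutation yields an optimum different from its parent with probability at most $2/n+(n+1)/n^2$. So for every constant $\beta>0$, an iteration almost certainly has at most $\beta n$ such offspring.

*Many pairs are created.* Suppose that $h_t\le\varepsilon n/100$. Then $P_t$ has at least $n+1-(s+2h_t)-(2h_t+2)\ge\varepsilon n/2$ inner singles. Each has crowding distance $2\Delta$. By Lemma 2(a), at most $4(3h_t+2)\le N/7$ individuals are strictly better. So each inner single wins a tournament with probability at least $1/3$. In every scheme, it is selected with probability at least $1/4$.

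By bounded differences, almost certainly at least $\varepsilon n/10$ inner singles are selected. At most $\varepsilon n/20$ of them are selected more than $60/\varepsilon$ times. Given the parents, each of the others independently gets exactly one unchanged offspring with probability $\Omega(1)$. We discard the sites hit by other offspring. This shows that there is a constant $c=c(\varepsilon)\in(0,1)$ such that almost certainly at least $cn$ inner singles of $P_t$ are pairs of $R_t$.

Put $\varepsilon_1=c(1/2)/4$, $\delta=\min\{\varepsilon/100,c^2/200\}$ and $j=\lceil3/c\rceil$. We show that, from any history, almost certainly one of $h_t,\dots,h_{t+j}$ exceeds $\delta n$. Suppose that none does.

*Many tied individuals are removed.* In case (a), call the two members of each pair of $R_t$ a *couple*, and let $k$ members of couples be removed. Counting survivors gives $N\ge(n+1-h_{t+1})+cn-k$. Hence $k\ge cn/4$.

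In case (b), each inner site with at least two copies has two copies of crowding distance $\Delta$, and its other copies have distance zero. Call these two a couple. In each iteration, variation increases the number of sites with at least two copies by at least $cn$. This number is at most $n+1$, so in one of the $j$ iterations selection reduces it by at least $cn/2$. At most $2\delta n+2$ of the affected sites are not inner. Hence in that iteration, $k\ge cn/4$ members of couples are removed.

*Many sites are lost.* In both cases, given $k$, the removed members form a uniform subset of at most $n+1$ couples. Removing a whole couple loses its site. So at least $k(k-1)/(4n+4)$ sites are lost in expectation. By bounded differences, an iteration with $k\ge cn/4$ almost certainly loses at least $c^2n/100>\delta n$ sites. A union bound over the $j$ iterations proves the claim.

Finally, $h_0\ge n/2$ almost certainly. Taking $\beta=\delta/(2j)$, each iteration almost certainly fills at most $\delta n/(2j)$ holes. A union bound over $e^{\Omega(n)}$ iterations, with a small enough implicit constant, shows that $h_t\ge\delta n/2$ throughout. ∎

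Part (b) is asymptotically best possible, since under these sorting rules no site is ever lost when $N\ge2(n+1)$ [BQ22]. It is also consistent with the experiments in [ZD23] for $N=1.5(n+1)$ and $N=2(n+1)$.

## 6 Conclusion

On LOTZ, the original survival selection of the NSGA-II can work with a population only slightly larger than the Pareto front. With one-bit mutation and reversed sorting, $\Theta(n/\log n)$ spare individuals suffice for polynomial runtime, and binary tournaments halve the number needed for the $O(n^2)$ guarantee. None of the eight variants manages with asymptotically fewer under any sorting rule. Under stable or reversed sorting, the copies made by bit-wise mutation raise the requirement to twice the size of the front.

Our upper bounds concern the first time the front is covered, after which points can be lost again. We have no matching upper bound for $s<n^{0.7}$. It also remains open whether stable or random sorting admits polynomial runtime for some $s=o(n)$. Under stable sorting, both copies of a double next to a hole are preferred to the members of pairs, so our lower bound on the pool size no longer applies.
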